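# Computational thresholds in block models: biclustering and multiway clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian block model, each mode of a matrix or tensor carries a hidden partition. We ask how much an efficient algorithm can gain from the other modes when it clusters one of them. For biclustering, Even, Giraud and Verzelen concluded that the columns help only when they can be clustered on their own. We show that this fails by polynomial factors, and we find the phase diagram that replaces it. For an $n\times p$ matrix with $K\times L$ groups, the diagram has a regime in which rows and columns unlock each other, bounded by the curve where the product of the two separations equals $\min(K,L,\sqrt n,\sqrt p)$. We solve the problem for tensors of every order, with different dimensions, numbers of groups and separations in each mode. A polynomial-time algorithm, valid for arbitrary block means, and a low-degree lower bound are governed by the same fixed point, up to logarithmic factors. We exclude one window of separations, inherited from ordinary mixtures in moderate dimension. We also bound from both sides the rate at which the signal can be estimated efficiently.

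## 1. Introduction

High-dimensional data often carry several hidden structures at once. In biclustering, both the rows and the columns of a noisy matrix fall into groups. In multiway clustering, so does every mode of a tensor. With unlimited computing time one can search for the partitions jointly. For matrices, each partition then becomes about as easy to find as if the other were known [7, Section 5.2]. Which part of this benefit survives in polynomial time?

Negative answers to such questions are usually supported by low-degree (LD) bounds. These show that no polynomial of degree $D\approx\log n$ in the data improves on a trivial estimator [14]. Even, Giraud and Verzelen [7] developed a method for proving them in latent models and applied it to biclustering.

Consider an $n\times p$ signal with $K$ row groups and $L$ column groups, observed in standard Gaussian noise. Let $\Delta_{\rm row}$ be the smallest distance between rows of the signal in different groups, and define $\Delta_{\rm col}$ likewise. The conclusion drawn in [7] is a dichotomy. If the columns can be clustered as an ordinary mixture, they can be averaged, and the rows then live in dimension $L$. If not, the rows should need the separation $\Delta^2_{\rm row}\approx\sqrt p\wedge\sqrt{pK^2/n}$ of ordinary clustering.

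The prior behind this conclusion forces $n\Delta_{\rm row}^2\approx p\Delta_{\rm col}^2$. It therefore probes a single ray in the plane of separations. We show that the picture is different off this ray.

### 1.1 Our contributions

Logarithmic factors are omitted in this section.

**Biclustering.** Put $\kappa=\min(K,L,\sqrt n,\sqrt p)$ and

$$
\begin{aligned}
\tau_{\rm row}&=\sqrt L\wedge\sqrt{LK^2/n},&\qquad \rho_{\rm row}&=\sqrt p\wedge\sqrt{pK\kappa/n},\\
\tau_{\rm col}&=\sqrt K\wedge\sqrt{KL^2/p},& \rho_{\rm col}&=\sqrt n\wedge\sqrt{nL\kappa/p}.
\end{aligned}\tag{1}
$$

The rows can be recovered exactly in polynomial time when $\Delta^2_{\rm row}\gg\tau_{\rm row}$ and one of the following holds:

1. $\Delta^2_{\rm row}\gg\rho_{\rm row}$;
2. $\Delta^2_{\rm col}\gg\tau_{\rm col}$ and $\Delta^2_{\rm col}\gg\rho_{\rm col}$;
3. $\Delta^2_{\rm col}\gg\tau_{\rm col}$ and $\Delta_{\rm row}\Delta_{\rm col}\gg\kappa$.

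Otherwise the problem is LD-hard (Corollary 4.1). Condition 1 shows that the columns can help even when they are not separated at all. Condition 3 shows that two separations, neither of which suffices alone, can suffice together.

**Multiway clustering.** The diagram above is the matrix case of our main result. For tensors of any order, we define an explicit vector $k^*$. A polynomial-time algorithm finds all but $k_r^*$ groups of mode $r$ (Theorem 3.2), and on some instances low-degree polynomials cannot cluster $k_r^*/4$ of these groups (Theorem 3.1). The condition $k^*=0$ has a closed form involving only single separations and products of two separations (Proposition 3.3).

**Estimation.** With no assumption on separations or group sizes, we give an LD bound and an efficient estimator for the signal in Frobenius norm (Theorem 5.1). They match for all tensors whose dimensions are of the same order, and for a range of rectangular shapes.

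**Scope.** LD bounds are evidence of hardness, not proofs that all efficient algorithms fail; see [13] for a counterexample to a general conjecture of this kind. The clustering results concern groups whose sizes are within 25% of their average, an assumption partly removed in Remark 1. The lower bound needs at least logarithmically many groups, of at least logarithmic size. Finally, the upper bound excludes a window of separations, which for the rows of a matrix is $\tau_{\rm row}\ll\Delta^2_{\rm row}\ll\sqrt{K\wedge L}$. We do not determine the diagram there.

### 1.2 Related literature

*Mixtures.* The high-dimensional LD threshold for Gaussian mixtures was obtained in [6, 7]. In moderate and low dimension, higher moments beat spectral methods and other thresholds appear [4, 5, 11]. This regime is the origin of our excluded window.

*Block models.* Estimation without computational constraints is studied in [9] for matrices and in [19] for tensors. Luo and Gao [12] gave LD bounds for matrix estimation, which are sharp in nearly square regimes. For cubic tensors with a bounded number of groups, Han, Luo, Wang and Zhang [10] located the threshold on the smallest separation, under the hypergraphic planted clique conjecture. Other recent LD techniques and tensor bounds [3, 8, 15] are applied to different models.

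*Ideas used here.* Our lower bound rests on the cumulant inequality of [14], and on two ideas of [7]: conditioning on the labels and symmetrizing the means. For matrices with a single hidden block, Proposition 2.2(i) is essentially Theorem 3.1 or 5.1 of [7]. What we add is the treatment of any number of modes, with all blocks hidden simultaneously.

The algorithm combines spectral projection followed by distance tests [17], one-sided singular subspace bounds in the spirit of [2], neighbourhood averaging [20], mode-by-mode truncation [16], and removal of the groups already found [1]. A recursion on independent copies of the data is also sketched in [7, Appendix A.1] for sparse clustering.

### 1.3 Organisation and notation

Section 2 presents the lower-bound technique. Sections 3, 4 and 5 treat multiway clustering, biclustering and estimation. Section 6 lists open problems. Proofs are in the appendix.

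The order $d\ge2$ is fixed. The constants $c,C$, and those hidden in $\lesssim$, depend only on $d$. We observe

$$Y=X+E\in\mathbb R^{n_1\times\cdots\times n_d},$$

where $E$ has i.i.d. $\mathcal N(0,1)$ entries. Each set $[n_r]$ is partitioned into $K_r\geq 2$ groups, and $X_{i_1\dots i_d}$ depends only on the groups of $i_1,\dots,i_d$. We write $i\sim i'$ for two indices of the same group. A *slice* is the subtensor obtained by fixing one index. We put

$$a_r=\frac{n_r}{K_r},\qquad N=\prod_r n_r,\qquad \bar K=\prod_rK_r,\qquad q_r=\frac{\bar K}{K_r},$$

and, for a nonempty set of modes $J\subseteq[d]$,

$$\kappa_J=\min_{s\in J}\,(K_s\wedge\sqrt{n_s}),\qquad N_J=\prod_{s\in J}n_s\prod_{s\notin J}K_s .$$

## 2. Proof technique for LD bounds in block models

### 2.1 Low-degree framework

For a random variable $x$, let $\mathrm{MMSE}_{\le D}(x)$ be the infimum of $\mathbb E(f(Y)-x)^2$ over polynomials $f$ of degree at most $D$.

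**Proposition 2.1** ([14, Theorem 2.2]). *If $(x,X)$ is independent of $E$ and has finite moments, then*

$$\mathrm{MMSE}_{\le D}(x)\ge \mathrm{Var}(x)-\sum_{t=1}^D\frac1{t!}\sum_{e_1,\dots,e_t}\mathrm{Cum}(x,X_{e_1},\dots,X_{e_t})^2,$$

*where each $e_u$ ranges over the coordinates of $X$.*

Suppose that, given a latent variable $Z$, the signal is centred Gaussian with a bounded covariance $\Sigma(Z)$. Let $x$ be a bounded function of $Z$. Then $\mathbb Ee^{\alpha x+\langle \beta,X\rangle}=\mathbb Ee^{\alpha x+\beta^T\Sigma \beta/2}$. Taking logarithms and comparing coefficients gives the identity behind [7, Theorem 2.5]:

$$\mathrm{Cum}(x,X_{e_1},\dots,X_{e_t})=\sum_{\pi}\mathrm{Cum}\big(x,(\Sigma_{e_ue_v})_{\{u,v\}\in\pi}\big).\tag{2}$$

The sum is over the pairings of $[t]$. The same identity holds with $x$ deleted from both sides.

### 2.2 Priors with hidden cores

Our priors hide only a part of each mode. Given sets $A_s\subseteq[n_s]$, we call *block $J$* the set of entries

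$$\prod_{s\in J}A_s\times\prod_{s\notin J}A_s^c .$$

These $2^d$ blocks partition the tensor. Suppose that each $A_s^c$ is split into known groups. A *cell* of block $J$ is a product of known groups, one for each $s\notin J$. Block $[d]$ has a single cell, of size one.

**Definition 1.** Fix *cores* $A_s$ of sizes $m_s$, known groups outside them, and $\zeta>0$. For each nonempty core, fix an integer $h_s\ge1$. Give each $i\in A_s$ an independent uniform label $(z_i^s,\varepsilon_i^s)\in[h_s]\times\{\pm1\}$, which defines its group.

For a nonempty block $J\neq\emptyset$, put

$$V_J=\#\{\text{cells of }J\}\prod_{s\in J}m_s,\qquad \theta_J=\min_{s\in J}\,(h_s\wedge\sqrt{m_s}),\qquad \lambda_J^2=\frac{\zeta\,\theta_J}{\sqrt{V_J}}.$$

For $i\in\prod_{s\in J}A_s$ and $j$ in the cell $b$, set

$$X_{i,j}=\frac{\lambda_J}{\sqrt{|b|}}\Big(\prod_{s\in J}\varepsilon^s_{i_s}\Big)\,\nu^J_{z(i),b},\qquad z(i)=(z^s_{i_s})_{s\in J},$$

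where the $\nu$'s are i.i.d. $\mathcal N(0,1)$. Block $\emptyset$ is zero.

**Proposition 2.2.** *Let $D\ge1$ and $\zeta=(2D)^{-5d}$. Under the prior of Definition 1:*

*(i) If $m_r>4h_r$ and $x=\mathbf 1\{i\sim i'\}$ for distinct $i,i'\in A_r$, then $\mathrm{MMSE}_{\le D}(x)\ge(1-D^{-2})\mathrm{Var}(x)$.*

*(ii) If $J\ne\emptyset$ is the only nonempty block, then $\sum_e\mathrm{MMSE}_{\le D}(X_e)\ge\frac12\zeta\,\theta_J\sqrt{V_J}$.*

Thus block $J$ can carry a squared Frobenius norm of about $\theta_J\sqrt{V_J}$ without revealing the labels, and all blocks can do so at once. The proof is in Appendix A.

## 3. Multiway clustering

**Set-up.** Let $\Delta=(\Delta_1,\dots,\Delta_d)$ have nonnegative entries. The class $\Theta(\Delta)$ consists of the block models such that, in each mode $r$,

- every group has size in $[\frac34a_r,\frac54a_r]$;
- slices of $X$ in different groups are at Frobenius distance at least $\Delta_r$.

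The block means are otherwise arbitrary. Taking $\Delta_r=0$ removes the separation assumption on mode $r$.

Think of $k_r\in\{0\}\cup[1,K_r]$ as the number of groups of mode $r$ that are still unknown. By Proposition 2.2, the squared norm that block $J$ can hide is about

$$\mathcal E_J(k)=\min_{s\in J}\big(k_s\wedge\sqrt{k_sa_s}\big)\,\Big(\prod_{s\in J}k_sa_s\prod_{s\notin J}K_s\Big)^{1/2}.$$

Separating the unknown groups of mode $r$ takes a squared norm of about $k_ra_r\Delta_r^2$.

**Definition 2.** The vector $k$ is a *stall point* for $\Delta^2=(\Delta_r^2)_r$ if

$$k_ra_r\Delta_r^2\le\max_{J\ni r}\mathcal E_J(k)\qquad\text{for every } r.\tag{3}$$

The set of stall points is compact and contains $0$. Since each $\mathcal E_J$ is nondecreasing, it is stable under coordinatewise maxima. We denote its largest element by $k^*(\Delta^2)$.

### 3.1 LD lower bound for multiway clustering

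**Theorem 3.1.** *There is a constant $C$ with the following property. Assume that $K_r\wedge a_r\ge C\log\bar K$ for all $r$. Let $D\ge1$,*

$$\Lambda'=C(2D)^{5d}\log\bar K,\qquad k=k^*(\Lambda'\Delta^2).$$

*There exist a prior and deterministic sets $A_r\subseteq[n_r]$ such that:*

1. *With probability at least $1-\bar K^{-2}$, the model lies in $\Theta(\Delta)$ and each $A_r$ is a union of at least $k_r/4$ groups.*
2. *For every $r$ and all distinct $i,i'\in A_r$, the variable $x=\mathbf 1\{i\sim i'\}$ satisfies $\mathrm{MMSE}_{\le D}(x)\ge(1-D^{-2})\mathrm{Var}(x)$.*

When $D$ is a power of $\log N$, the factor $\Lambda'$ is polylogarithmic, and degree-$D$ polynomials do essentially no better than a constant inside $A_r$. The proof is in Appendix B.

### 3.2 Matching the LD bound by peeling

The algorithm uses the $K_r$ and the noise level, but not $\Delta$. It starts from $A_r=[n_r]$ and repeats the following round $\lceil\log N\rceil+d+1$ times.

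1. Cut the tensor into the blocks defined by the sets $A_s$. In each block, take normalized sums over the groups already found.
2. For each mode $r$ and each block $J\ni r$, reduce the dimension and join the indices of $A_r$ whose slices look equal (Proposition C.4). Keep the edges common to all these blocks.
3. In each mode, output the connected components of size at most $\frac54a_r$ and remove them from $A_r$.

Removing groups from one mode lowers the noise dimension seen by all the others. This is how the modes help each other.

Put $\tau_r=\sqrt{q_r}\wedge\sqrt{q_rK_r^2/n_r}$.

**Theorem 3.2.** *There is a constant $C$ such that the following holds with $\Lambda=C\log^2N$. Assume that*

$$\Delta_r^2/\Lambda\notin\big(\tau_r,\ \sqrt{K_r\wedge q_r}\big)\qquad\text{for every }r.\tag{W}$$

*The algorithm runs in polynomial time. For every model in $\Theta(\Delta)$, with probability at least $1-1/N$, it outputs only true groups and misses at most $k_r^*(\Delta^2/\Lambda)$ groups of each mode $r$.*

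The window in (W) is empty when $n_r\le K_r(K_r\vee q_r)$, and it never contains $0$. The proof is in Appendix C.

**Remark 1.** The narrow range of sizes serves only to certify that a small component is a single group. Suppose instead that the sizes lie in $[a_r/\gamma,\gamma a_r]$ for a known constant $\gamma$. Theorem 3.2 then holds for a modified algorithm, with $C$ depending on $\gamma$, provided that every nonzero separation satisfies $\Delta_r^2\ge\Lambda(1+\sqrt{NK_r}/n_r)$. Up to logarithms, this is the statistical threshold of ordinary clustering [6]. See Appendix C.3.

### 3.3 Explicit form of the threshold

**Proposition 3.3.** *We have $k^*(\Delta^2)=0$ if and only if every nonempty $J\subseteq[d]$ contains either a mode $r$ with*

$$\Delta_r^4>\frac{N_J}{n_r}\min\Big(1,\frac{\kappa_J}{a_r}\Big),\tag{4}$$

*or two distinct modes $r,s$ with*

$$\Delta_r^2\Delta_s^2>\frac{\kappa_J^2N_J}{n_rn_s}.\tag{5}$$

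No product of three or more separations appears, whatever the order of the tensor. The proof is in Appendix D.

For example, let $n_r=n$ and $K_r=K$ for all $r$, and sort the separations increasingly. The criterion becomes

$$\Delta_{(j)}^2>(K\wedge\sqrt n)\,n^{j/2-1}K^{(d-j)/2},\qquad j=1,\dots,d.$$

For bounded $K$ and equal separations, this is the threshold $n^{d/2-1}$ of [10]. With unequal separations, only the best separated mode has to reach that level.

## 4. Biclustering

**Set-up.** Take $d=2$, $(n_1,n_2)=(n,p)$ and $(K_1,K_2)=(K,L)$, and recall (1). By Theorems 3.1 and 3.2, row clustering is governed by $k_1^*$.

**Corollary 4.1.** *We have $k_1^*(\Delta^2)>0$ if and only if one of the following holds:*

*(a) $\Delta^2_{\rm row}\le\tau_{\rm row}$;*

*(b) $\Delta^2_{\rm row}\le\rho_{\rm row}$ and $\Delta^2_{\rm col}\le\tau_{\rm col}$;*

*(c) $\Delta^2_{\rm row}\le\rho_{\rm row}$, $\Delta^2_{\rm col}\le\rho_{\rm col}$ and $\Delta_{\rm row}\Delta_{\rm col}\le\kappa$.*

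*In case (a), $k_1^*=K$. If (a) fails and (b) or (c) holds, then*

$$\frac{k_1^*}{K}=1\wedge\frac{p\kappa^2}{n\Delta_{\rm row}^4}.$$

When $K\wedge\sqrt n$ and $L\wedge\sqrt p$ are of the same order, $\rho_{\rm row}$ and $\rho_{\rm col}$ are the ordinary clustering thresholds, and their product is of order $\kappa^2$. The dichotomy of [7] is then recovered. It can fail when the two quantities differ.

**Example.** Let $n=p=L^4$ and $K=L^2$, with $L\to\infty$. Ordinary clustering needs $\Delta^2_{\rm row}\approx L^2$ for the rows and $\Delta^2_{\rm col}\approx L$ for the columns. Here

$$\kappa=L,\qquad\rho_{\rm row}=L^{3/2},\qquad\rho_{\rm col}=L,\qquad\tau_{\rm row}=L^{1/2},\qquad\tau_{\rm col}=1.$$

At $(\Delta^2_{\rm row},\Delta^2_{\rm col})=(L^{5/4},L^{7/8})$, both separations are polynomially below the ordinary thresholds. Yet their product exceeds $L^2$, and both partitions are recovered exactly in polynomial time, for all block means. By Remark 1 this remains true for any constant imbalance of the sizes.

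Both separations are needed: exact recovery is LD-hard at $(L^{5/4},L^{5/8})$ and at $(L,L^{7/8})$.

In this example the row separation alone resolves all but a fraction of about $L^{-1/2}$ of the rows. That lowers the threshold for the columns from $L$ to $L^{3/4}$. The columns are then found, and they reveal the remaining rows.

## 5. Estimation of the signal

**Set-up.** We now assume only that mode $r$ has at most $K_r$ groups. Least squares achieves a squared error of order $\bar K+\sum_rn_r\log K_r$ [9, 19]. Put

$$\mathcal R=\bar K+\max_{J\ne\emptyset}\kappa_J\sqrt{N_J}.$$

**Theorem 5.1.** *(i) For every $D\ge1$, there is a prior on such signals under which every estimator whose entries have degree at most $D$ satisfies $\mathbb E\|\hat X-X\|_F^2\gtrsim(2D)^{-5d}\,\mathcal R$.*

*(ii) A polynomial-time estimator satisfies, for every such signal and with probability at least $1-1/N$,*

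$$\|\hat X-X\|_F^2\lesssim\log N\,\Big(\mathcal R+\sum_rn_r\sqrt{K_r\wedge q_r}\Big).$$

For matrices,

$$\mathcal R\asymp KL+\kappa\sqrt{np}+(K\wedge\sqrt n)\sqrt{nL}+(L\wedge\sqrt p)\sqrt{pK}.$$

The last sum in (ii) is $O(\mathcal R)$ when the $n_r$ are all of the same order, and when the windows in (W) are empty. For matrices it is also $O(\mathcal R)$ when $\frac np\vee\frac pn\le K\wedge L\le\sqrt{n\wedge p}$.

## 6. Discussion and open problems

Efficient algorithms do benefit from the joint structure, but a gap remains. For matrices, exhaustive search needs only $\Delta^2_{\rm row}\gg1+\sqrt{KL/n}$ and $\Delta^2_{\rm col}\gg1+\sqrt{KL/p}$, up to logarithms [7, Proposition 5.2].

The main open problem is the window (W). It enters the clustering proof at one place, where a mixture in dimension at most $K_r\wedge q_r$ is clustered by distances. Higher-moment methods [4, 11] should improve that step, and a matching lower bound would probably need priors other than Definition 1. We also do not know the diagram for groups of very different sizes outside the range of Remark 1.

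## Appendix A. Proof of Proposition 2.2

For a block $J\ne\emptyset$, an index $i\in\prod_{s\in J}A_s$ and a cell $b$, consider the normalized sum $|b|^{-1/2}\sum_{j\in b}Y_{i,j}$. These sums are the coordinates of $Y$ in an orthonormal system whose span contains $X$. The orthogonal component of $Y$ is independent noise, and integrating it out of a polynomial increases neither the degree nor the risk. We therefore work in the coordinates $e=(J,i,b)$.

Given the labels, $X$ is centred Gaussian. The covariance of the coordinates $e=(J,i,b)$ and $e'=(J',i',b')$ vanishes unless $J=J'$ and $b=b'$. In that case, with $I=\{s\in J:i_s\ne i'_s\}$,

$$\Sigma_{ee'}=\lambda_J^2\prod_{s\in I}\varepsilon^s_{i_s}\varepsilon^s_{i'_s}\mathbf 1\{z^s_{i_s}=z^s_{i'_s}\}.\tag{6}$$

If $I=\emptyset$, this is a constant, and every cumulant of order at least two containing it vanishes. Otherwise we call $\eta=(I,(i_s,i'_s)_{s\in I})$ the *link* of the pair $(e,e')$, and we write $B_\eta$ for the product in (6).

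Put $m_I=\prod_{s\in I}m_s$ and $\omega(\eta)=\theta_I^2/m_I$, where $\theta_I=\min_{s\in I}\theta_s$ and $\theta_s=h_s\wedge\sqrt{m_s}$. A block $J\supseteq I$ contains $V_J/m_I$ pairs with link $\eta$. The sum of $\lambda_J^4$ over these pairs is

$$\zeta^2\theta_J^2/m_I\le\zeta^2\omega(\eta).\tag{7}$$

**Lemma A.1.** *For $l\ge1$,*

$$\sum_{\eta_0,\dots,\eta_l}\frac1{m_{I_0}}\prod_{t=1}^l\omega(\eta_t)\;\mathrm{Cum}(B_{\eta_0},\dots,B_{\eta_l})^2\le(4l)^{8dl}.$$

*The same bound holds if we restrict the sum to $I_0=\{r\}$ and replace $B_{\eta_0}$ by the indicator that its two indices have the same label.*

*Proof.* In each mode $s$, the links with $s\in I_t$ form a loopless multigraph $G_s$. Let it have $e_s$ edges, $v_s$ vertices and $c_s$ components, isolated vertices being discarded. Suppose that the cumulant is nonzero. We make three observations.

First, $v_s\le e_s$. Indeed, suppose that a vertex belongs to a single link. Averaging over its label turns the variable of that link into a constant, namely $0$ or $1/(2h_r)$, and leaves the other variables unchanged. The cumulant would then vanish. So all degrees are at least two.

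Second, the links cannot be split into two families with no common index, since these families would be independent. We can thus reorder $\eta_1,\dots,\eta_l$ so that each $\eta_t$ with $t\geq1$ shares an index with an earlier link, in some mode $s(t)\in I_t$. The edge of $\eta_t$ is then not the first edge of its component in $G_{s(t)}$. Hence at most $e_s-c_s$ values of $t$ have $s(t)=s$. Since $\theta_s\geq 1$,

$$\prod_{t=1}^l\theta_{I_t}^2\le\prod_s\theta_s^{2(e_s-c_s)}.\tag{8}$$

Third, the moment of any subfamily of the variables is at most $\prod_sh_s^{-\mathrm{rk}_s}$ in absolute value. Here $\mathrm{rk}_s$ is the number of edges in a spanning forest of the corresponding subgraph of $G_s$. This rank is subadditive, and it equals $v_s-c_s$ for the whole family. The moment–cumulant formula gives

$$|\mathrm{Cum}|\le(l+1)^{l+1}\prod_sh_s^{-(v_s-c_s)}.$$

Now fix the sets $I_t$ and the pattern of equalities among the indices. This pattern has at most $\prod_sm_s^{v_s}$ realizations. Their total contribution is at most $(l+1)^{2(l+1)}$ times

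$$\prod_{t=1}^l\theta_{I_t}^2\prod_sm_s^{-(e_s-v_s)}h_s^{-2(v_s-c_s)}\le\prod_{t=1}^l\theta_{I_t}^2\prod_s\theta_s^{-2(e_s-c_s)}\le1,$$

by (8). There are at most $2^{d(l+1)}(2l+2)^{2d(l+1)}$ patterns. The sum is therefore at most $(2l+2)^{(3d+2)(l+1)}\le(4l)^{8dl}$. ∎

Put $u=2^d\zeta^2(2D)^{8d}$, so that $u\le1/(4D^2)$.

*Proof of (i).* By (2), only the even orders $t=2l$ contribute in Proposition 2.1. There are $(2l-1)!!$ pairings, and $((2l-1)!!)^2\le(2l)!$. By Cauchy–Schwarz and (7), the term of order $2l$ is at most

$$(2^d\zeta^2)^l\sum_{\eta_1,\dots,\eta_l}\prod_{t=1}^l\omega(\eta_t)\,\mathrm{Cum}(x,B_{\eta_1},\dots,B_{\eta_l})^2.$$

The sum has the same value for all $m_r(m_r-1)$ choices of $(i,i')$. By Lemma A.1 and $4l\le2D$, the term is at most $u^l/(m_r-1)$. We conclude because $\sum_{l\ge1}u^l\le D^{-2}$ and $\mathrm{Var}(x)\ge1/(4h_r)\ge1/(m_r-1)$.

*Proof of (ii).* Apply Proposition 2.1 to $x=X_e$ and sum over $e$. The variances add up to $V_J\lambda_J^2=\zeta\theta_J\sqrt{V_J}$. Only the odd orders $t=2l+1$ contribute.

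The order $t=1$ gives $\sum_{e,e'}(\mathbb E\Sigma_{ee'})^2=\zeta^2\theta_J^2$. For $l\ge1$, use (2) without $x$, Cauchy–Schwarz, and $((2l+1)!!)^2\le(2l+1)(2l+1)!$. Apply the exact value in (7) to the pair containing $e$, and the inequality in (7) to the other pairs. By Lemma A.1, the term is at most $(2l+1)\zeta^2\theta_J^2u^l$.

The total is at most $3\zeta^2\theta_J^2$. This is at most $\frac12\zeta\theta_J\sqrt{V_J}$, since $\theta_J\le\sqrt{V_J}$. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Theorem 3.1

Let $\ell_0=\lceil C_0\log\bar K\rceil$ with $C_0$ large. We may assume that $K_r\wedge a_r\ge4\ell_0$. If $k_r=0$, take an empty core and $h_r=0$. Otherwise take

$$h_r=\lfloor K_r/4\rfloor\wedge(\lceil k_r\rceil\vee\ell_0),\qquad m_r=\lfloor2h_ra_r\rfloor,$$

so that $\ell_0\vee(k_r/8)\le h_r\le2\ell_0k_r$ and $m_r>4h_r$. Split the other indices as evenly as possible into $K_r-2h_r\ge K_r/2$ known groups. Their sizes are within $2$ of $a_r$.

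Draw the signal from Definition 1 with $\zeta=(2D)^{-5d}$. Then add the deterministic tensor $\sum_ro_r(i_r)$, where $o_r$ vanishes on $A_r$ and is constant on each known group. A deterministic shift does not change $\mathrm{MMSE}_{\le D}$, so Claim 2 is Proposition 2.2(i).

We turn to Claim 1. Choose the values of $o_r$ far enough from each other and from zero. Then all separations involving a known group hold with probability at least $1-\bar K^{-3}$. By Chernoff's bound, each core group has a size in $[\frac34a_r,\frac54a_r]$, except with probability $2e^{-c\ell_0}$. Condition on labels for which all these sizes are in range.

Consider two distinct core groups of a mode $r$ with $\Delta_r>0$. Let $J\ni r$ attain the maximum in (3). Then $\mathcal E_J(k)>0$, so all the cores in $J$ are nonempty. The contribution of block $J$ to the squared distance between the two slices is at least

$$\lambda_J^2\prod_{s\in J\setminus\{r\}}a_s\cdot\chi^2_f,\qquad f=\#\{\text{cells of }J\}\prod_{s\in J\setminus\{r\}}h_s .$$

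Since $d\ge2$, we have $f\ge\ell_0$. Except with probability $e^{-c\ell_0}$, the chi-square variable exceeds $f/2$. The squared distance is then at least a constant times

$$\frac{\lambda_J^2V_J}{m_r}=\frac{\zeta\,\theta_J\sqrt{V_J}}{m_r}\gtrsim\frac{\zeta\,\mathcal E_J(k)}{\ell_0k_ra_r}\ge\frac{\zeta\Lambda'}{\ell_0}\Delta_r^2 .$$

It thus exceeds $\Delta_r^2$ when $C$ is large enough. A union bound over $O(\bar K^2)$ events concludes the proof. ∎

### B.2 Proof of Theorem 5.1(i)

Let $J$ maximize $\kappa_J\sqrt{N_J}$. For $s\in J$, take $A_s=[n_s]$ and $h_s=\lfloor K_s/2\rfloor$. For $s\notin J$, take an empty core and $K_s$ known groups. Then $V_J=N_J$ and $\theta_J\ge\kappa_J/3$, and Proposition 2.2(ii) applies.

If $\bar K$ is the larger term of $\mathcal R$, fix all the partitions instead. Draw $X$ as a standard Gaussian vector in the corresponding space of dimension $\bar K$. The Bayes risk is $\bar K/2$. ∎

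## Appendix C. Proofs of the upper bounds

Put $\ell=\log N$. "With high probability" means with probability at least $1-N^{-C_1}$, where $C_1$ is large enough for the union bounds below.

We can generate $T$ independent *copies* of the data, with signal $X/\sqrt T$ and standard noise. To do so, append $T-1$ independent noise tensors to $Y$, and apply a $T\times T$ orthogonal matrix whose first column is constant. Every step below uses a fresh copy and is analysed conditionally on the previous ones.

### C.1 Distances and projections

In the first two lemmas, $Y=X+E$ is an $m\times M$ matrix with $mM\le N$, and $X_i$ is the $i$-th row of $X$.

**Lemma C.1.** *Let the distance graph join $i$ and $i'$ when $\|Y_i-Y_{i'}\|^2\le2M+C\ell\sqrt M$. With high probability:*

*(a) Equal rows of $X$ are joined, and joined rows satisfy $\|X_i-X_{i'}\|^2\lesssim\ell\sqrt M$.*

*(b) If $X$ has at most $k$ distinct rows, the graph yields an orthogonal projection $P$ of rank at most $k$ with $\|X-PX\|_F^2\lesssim\ell m\sqrt M$.*

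*Proof.* By Gaussian and chi-square tail bounds, for all pairs,

$$\Big|\|Y_i-Y_{i'}\|^2-2M-\|X_i-X_{i'}\|^2\Big|\le\tfrac12\|X_i-X_{i'}\|^2+C\ell\sqrt M .$$

This gives (a). For (b), choose a maximal independent set greedily. It has at most $k$ elements. Attach every other index to a neighbour in this set, and let $P$ average within the resulting classes. Replacing each row by the centre of its class has the stated error, and averaging can only do better. ∎

When $M\gg m$, the right singular vectors of $X$ may be impossible to estimate. The next lemma shows that projecting on their empirical versions still keeps a known fraction of the signal.

**Lemma C.2.** *Suppose that $\operatorname{rank}X\le k\le m\wedge M$. Let $Q$ project on the top $k$ right singular vectors of $Y$. With high probability, $X=XQ\Psi+Z$ for matrices $\Psi$ and $Z$ such that*

$$\|Z\|_{op}^2\lesssim\ell\sqrt{mM},\qquad\|Z\|_F^2\lesssim\ell k\sqrt{mM}.$$

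*If $M\le m$, then $\Psi=I$. Otherwise $\|\Psi\|_{op}^2\lesssim\sqrt{M/m}$.*

*Proof.* Since $Z=X(I-Q\Psi)$ has rank at most $k$, it suffices to bound its operator norm. All matrix norms in this proof are operator norms. With high probability, a $u\times v$ standard Gaussian matrix $G$ satisfies

$$\|G^TG-uI\|\lesssim\sqrt{u(v+\ell)}+v+\ell,$$

see [18, Theorem 4.6.1]. Put $\delta=C\ell\sqrt{mM}$.

*Case $M\le m$.* Let $\Pi$ project on a $k$-dimensional space containing the columns of $X$. Put $B=\Pi Y=X+\Pi E$. Then

$$Y^TY=B^TB+E^T(I-\Pi)E,$$

where $\|E^T(I-\Pi)E-(m-k)I\|\le\delta$ and $\|\Pi E\|^2\le\delta$. By Weyl's inequality, the eigenvalues of $Y^TY$ after the $k$-th are at most $m-k+\delta$. Hence $\|B(I-Q)\|^2\le2\delta$, and $\|X(I-Q)\|\le3\sqrt\delta$.

*Case $M>m$.* Now let $\Pi$ project on a $k$-dimensional space containing the rows of $X$, and put $B=Y\Pi$. Let $P$ project on the top $k$ left singular vectors of $Y$, so that $QY^T=Y^TP$. The first case, applied to $Y^T$, gives

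$$\|(I-P)B\|^2\le2\delta,\qquad\|B-X\|^2\le\delta,\qquad YY^T\preceq BB^T+(M+\delta)I .$$

Let $B^\dagger$ be the pseudo-inverse of $B$ restricted to its singular values larger than $\sqrt{8\delta}$. Put

$$\Pi_1=B^\dagger B,\qquad\Psi_0=(B^\dagger Y)^T,\qquad F=B^T(I-P)(B^\dagger)^T .$$

Then $\|F\|\le\frac12$ and $\Pi Q\Psi_0=B^TP(B^\dagger)^T=\Pi_1-F$. Since $X=X\Pi$,

$$XQ\Psi_0=X(I-F)-X(I-\Pi_1).$$

Take $\Psi=\Psi_0(I-F)^{-1}$ and $Z=X(I-\Pi_1)(I-F)^{-1}$. We get $\|Z\|\le2(\sqrt{8\delta}+\sqrt\delta)$. Finally,

$$\|\Psi\|^2\le4\|B^\dagger YY^T(B^\dagger)^T\|\le4\Big(1+\frac{M+\delta}{8\delta}\Big)\lesssim\sqrt{M/m}.\qquad∎$$

**Lemma C.3.** *Consider a tensor with $V\le N$ entries, and a mode of size $m$ with at most $k$ distinct slices. Suppose that $\sqrt m\le k$ or $m^2\le V$. From one copy, we can compute an orthogonal projection of $\mathbb R^m$ such that, with high probability, its rank is at most $k$ and applying it in this mode changes the signal by a squared Frobenius norm $\lesssim\ell(k\wedge\sqrt m)\sqrt V$.*

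*Proof.* If $\sqrt m\le k$, apply Lemma C.1(b) to the $m\times(V/m)$ unfolding. Otherwise apply the first case of Lemma C.2 to the transpose of this unfolding. ∎

### C.2 Comparing slices within one block

Let the rows of a matrix $X$ be constant on the groups of a partition. We say that a graph on the row indices has *cost at most $\mathcal C$ for $X$* if:

- every group is a clique;
- there are weights $w_i\ge0$, constant on groups, with $\sum_iw_i^2\le\mathcal C$, such that $\|X_i-X_{i'}\|\le w_i+w_{i'}$ whenever $i$ and $i'$ are joined by a path of at most three edges.

Lemma C.1(a) and the triangle inequality give two rules.

**(R1)** The distance graph of an $m\times M$ matrix has cost $\lesssim\ell m\sqrt M$.

**(R2)** Let $X=X'\Psi+Z$, where the rows of $X'$ and $Z$ are constant on groups. A graph of cost $\mathcal C$ for $X'$ has cost at most $2\|\Psi\|_{op}^2\,\mathcal C+2\|Z\|_F^2$ for $X$.

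For a tensor, these notions refer to the slices of a specified mode.

**Proposition C.4.** *Consider a tensor with at most $N$ entries. Its modes are the $s\in J$, each of size $m_s$ with $k_s$ groups, and one unstructured mode of size $q$. Fix $r\in J$. Put $\bar q=q\prod_{s\in J\setminus\{r\}}k_s$ and, for nonempty $I\subseteq J$,*

$$\mathcal F_I=\min_{s\in I}(k_s\wedge\sqrt{m_s})\Big(q\prod_{s\in I}m_s\prod_{s\in J\setminus I}k_s\Big)^{1/2}.$$

*From $|J|+1$ copies, we can compute in polynomial time a graph on mode $r$ whose cost is, with high probability,*

$$\lesssim\ell\Big(\max_{r\in I\subseteq J}\mathcal F_I+m_r\sqrt{k_r\wedge\bar q}\Big).$$

*Proof.* We use induction on $|J|$. Let $V=q\prod_{s\in J}m_s$, and let $s\in J$ minimize $k_s\wedge\sqrt{m_s}$. Then $\mathcal F_J=(k_s\wedge\sqrt{m_s})\sqrt V$. The first two cases include $|J|=1$.

*Case 1: $s=r$ and $\sqrt{m_r}\le k_r$.* Rule (R1) gives a cost $\lesssim\ell m_r\sqrt{V/m_r}=\ell\mathcal F_J$.

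*Case 2: $s=r$ and $k_r<\sqrt{m_r}$.* Put $M=V/m_r$ and $k=k_r\wedge M$. Apply Lemma C.2 to the $m_r\times M$ unfolding. Then take the distance graph of a second copy, projected on the range of $Q$. By (R1) and (R2), the cost is

$$\lesssim\ell k\sqrt V+\big(1+\sqrt{M/m_r}\big)\ell m_r\sqrt k\lesssim\ell\big(\mathcal F_J+m_r\sqrt k\big).$$

It remains to check that $k\le\bar q$. If $J=\{r\}$, then $M=\bar q$. Otherwise the choice of $s$ gives $k_r\le k_t\le\bar q$ for any $t\in J\setminus\{r\}$.

*Case 3: $s\ne r$, and $\sqrt{m_s}\le k_s$ or $m_s^2\le V$.* Lemma C.3 gives a projection in mode $s$ with squared error $\lesssim\ell\mathcal F_J$. Project the remaining copies and express them in an orthonormal basis of its range. Their noise is still standard, and the other modes keep their groups.

Merge mode $s$ with the unstructured mode, whose size becomes at most $qk_s$. This increases neither $\bar q$ nor any $\mathcal F_I$ with $I\subseteq J\setminus\{s\}$. We conclude by induction and (R2).

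*Case 4: $s\ne r$, $k_s<\sqrt{m_s}$ and $m_s^2>V$.* Apply Lemma C.2 to the $(V/m_s)\times m_s$ unfolding, with $k=k_s\wedge(V/m_s)$. Here $\|\Psi\|_{op}^2\lesssim m_s/\sqrt V$.

Project a second copy in mode $s$ and take its distance graph on mode $r$. The projected slices have dimension at most $k_sV/(m_sm_r)$. By (R1) and (R2), the cost is

$$\lesssim\ell k_s\sqrt V+\frac{m_s}{\sqrt V}\,\ell m_r\sqrt{\frac{k_sV}{m_sm_r}}=\ell k_s\sqrt V+\ell\sqrt{k_sm_sm_r}\le2\ell\mathcal F_J,$$

because $m_sm_r\le V$. ∎

### C.3 Proof of Theorem 3.2

The algorithm uses $T\lesssim\ell$ copies in total. We work on the event that all the calls to Proposition C.4 succeed.

*One round.* Suppose that only true groups have been output so far. Then $A_s$ is a union of $k_s$ groups, where $k_s$ is known, and $|A_s|\le\frac54k_sa_s$.

In a nonempty block $J\ni r$, take the normalized sums over the cells. This preserves the distances between the mode-$r$ slices of the signal, and leaves the noise standard. The cells form an unstructured mode of size at most $\prod_{s\notin J}K_s$. Proposition C.4 applies, with $\mathcal F_I\lesssim\mathcal E_I(k)$ and $\bar q\le q_r$.

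The blocks $J\ni r$ partition each slice indexed by $A_r$. So the intersection of their graphs has cost at most the sum of their costs, with the weights $w_i^2=\sum_J(w_i^J)^2$. After undoing the scaling by $\sqrt T$, its cost for $X$ is at most

$$C_2\ell^2\Big(\max_{J\ni r}\mathcal E_J(k)+k_ra_r\sqrt{K_r\wedge q_r}\Big).\tag{9}$$

Every component of this graph is a union of groups. Two groups contain at least $\frac32a_r$ indices. Hence step 3 outputs only true groups.

*Progress.* Let $\Lambda=64C_2\ell^2$. Call mode $r$ *productive* if

$$k_r\ge1,\qquad\Delta_r^2\ge\Lambda\sqrt{K_r\wedge q_r},\qquad k_ra_r\Delta_r^2>\Lambda\max_{J\ni r}\mathcal E_J(k).$$

For such a mode, (9) is at most $k_ra_r\Delta_r^2/32$. Call a group *bad* if its weight is at least $\Delta_r/2$, and *good* otherwise. A bad group contributes at least $\frac3{16}a_r\Delta_r^2$ to $\sum_i w_i^2$. So there are at most $k_r/6$ bad groups.

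By the separation assumption, no path of at most three edges joins two distinct good groups. Thus a good group is either a component or adjacent to a bad group. Since groups are cliques, each bad group is adjacent to at most one good group. At least $\frac23k_r$ groups are therefore components, and they are output.

*Conclusion.* Mode $r$ is productive in at most $1+\log K_r$ rounds. Hence there is a round in which no mode is productive. Let $k$ be the state at the start of that round.

If $\Delta_r^2\ge\Lambda\sqrt{K_r\wedge q_r}$, then mode $r$ satisfies (3) for $\Delta^2/\Lambda$. Every other mode has $\Delta_r^2/\Lambda\le\tau_r$, by (W). For these modes, raise $k_r$ to $K_r$. They then satisfy (3), because $\mathcal E_{\{r\}}=n_r\tau_r$ when $k_r=K_r$. The other inequalities persist by monotonicity.

The resulting vector is a stall point that dominates $k$. So $k\le k^*(\Delta^2/\Lambda)$, and later rounds can only decrease $k$. ∎

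*Proof of Remark 1.* The modified algorithm is told which modes have $\Delta_r>0$, and peels only those. In step 3 it considers the components of size $m\le\gamma a_r$. Each of them contains at most $\gamma^2$ groups.

Apply Lemma C.2 to the slices of such a component, with $M=N/n_r$. Then take the distance graph of a projected fresh copy. Each row of $Z$ is repeated at least $a_r/\gamma$ times, so its squared norm is at most $\gamma\|Z\|_{op}^2/a_r$. Adjacent slices of $X$ are thus at squared distance at most $C_\gamma\ell^2(1+\sqrt{M/a_r})$, which is less than $\Delta_r^2$.

The components of this second graph are therefore true groups, and we output them. The rest of the proof changes only in its constants. ∎

### C.4 Proof of Theorem 5.1(ii)

We compress the modes one at a time, using $2d+1$ copies. Let $J$ be the set of modes not yet compressed. The current tensor has $V\le N_J$ entries. Pick $s\in J$ with $K_s\wedge\sqrt{n_s}=\kappa_J$.

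If Lemma C.3 applies to mode $s$, it gives a projection of rank at most $K_s$ with squared error $\lesssim\ell\kappa_J\sqrt{N_J}$.

Otherwise $\kappa_J=K_s$ and $M=V/n_s<n_s$. Let $X'$ be the $n_s\times M$ unfolding of the current signal, and put $k=K_s\wedge M$. As in Case 2 above, $k\le K_s\wedge q_s$. Compute $Q$ by Lemma C.2, and then $P$ by Lemma C.1(b) from a second copy projected on the range of $Q$. We obtain

$$\|X'-PX'\|_F^2\le\|X'(I-Q)\|_F^2+\|(I-P)X'Q\|_F^2\lesssim\ell\big(\kappa_J\sqrt{N_J}+n_s\sqrt{K_s\wedge q_s}\big).$$

After $d$ steps, apply all the projections to the last copy and rescale it by $\sqrt{2d+1}$. The bias is the sum of the $d$ errors above. The noise is projected on a space of dimension at most $\bar K$, so its squared norm is $\lesssim\bar K+\ell$ with high probability. ∎

## Appendix D. Proofs of the explicit thresholds

In this appendix we write $m_r=k_ra_r$.

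### D.1 Proof of Proposition 3.3

Call $J$ *locked* if (4) fails for every $r\in J$ and (5) fails for all distinct $r,s\in J$. We show that a nonzero stall point exists if and only if some $J$ is locked.

Let $k\ne0$ be a stall point. Among the modes with $k_r>0$, take one maximizing $m_r\Delta_r^2$. If this maximum is zero, then $\{r\}$ is locked. Otherwise let $J\ni r$ attain the maximum in (3). All $s\in J$ then satisfy $k_s\ge1$ and $m_s\Delta_s^2\le\mathcal E_J(k)$.

Put $\theta=\min_{s\in J}(k_s\wedge\sqrt{m_s})$. For $s\in J$ we have $\theta\le\kappa_J$ and $\theta^2\le m_s\min(1,\kappa_J/a_s)$. Hence, for $s\in J$ and $t\in J\setminus\{s\}$,

$$\mathcal E_J(k)^2\le m_s^2\,\frac{N_J}{n_s}\min\Big(1,\frac{\kappa_J}{a_s}\Big),\qquad\mathcal E_J(k)^2\le m_sm_t\,\frac{\kappa_J^2N_J}{n_sn_t}.\tag{10}$$

So $J$ is locked.

Conversely, let $J$ be locked, and let $r\in J$ maximize $n_r\Delta_r^2$. Put $M=N_J/n_r$ and

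$$m_r=n_r\wedge\frac{\kappa_J^2M}{\Delta_r^4},\qquad m_s=n_s\quad(s\in J\setminus\{r\}),\qquad m_s=0\quad(s\notin J),\tag{11}$$

with $m_r=n_r$ if $\Delta_r=0$. Since (4) fails, $m_r\ge\kappa_J^2\vee\kappa_Ja_r$. Therefore $k_r\ge1$ and

$$\mathcal E_J(k)\ge\kappa_J\sqrt{Mm_r}\ge m_r\Delta_r^2.$$

Let $s\in J\setminus\{r\}$. If $m_r=n_r$, then $n_s\Delta_s^2\le n_r\Delta_r^2\le\mathcal E_J(k)$. Otherwise $\mathcal E_J(k)\ge\kappa_J^2M/\Delta_r^2\ge n_s\Delta_s^2$, since (5) fails. So (11) is a nonzero stall point. ∎

### D.2 Proof of Corollary 4.1

The set $\{1\}$ is locked exactly under (a), and the set $\{1,2\}$ exactly under (c). The set $\{2\}$ is locked exactly when $\Delta^2_{\rm col}\le\tau_{\rm col}$. Under (a), the vector $(K,0)$ is a stall point, so $k_1^*=K$.

Suppose that (a) fails, and let $k$ be a stall point with $k_1>0$. By (10), mode 1 cannot satisfy (3) through $J=\{1\}$. It does so through $J=\{1,2\}$. Hence

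$$k_2>0,\qquad\Delta^2_{\rm row}\le\rho_{\rm row},\qquad m_1\le n\wedge\frac{p\kappa^2}{\Delta^4_{\rm row}}.\tag{12}$$

Mode 2 satisfies (3) through $\{2\}$ or through $\{1,2\}$. By (10), these two cases give (b) and (c) respectively.

Conversely, under (c), the stall point (11) has either $m_1=n$ or $m_1=n\wedge(p\kappa^2/\Delta^4_{\rm row})$. It thus attains the bound in (12).

Under (b), apply (11) with $J=\{1,2\}$, $r=1$ and $\Delta_{\rm col}$ replaced by $0$. This gives a vector that attains the bound in (12) and has $m_2=p$. It is also a stall point for the true $\Delta_{\rm col}$, because mode 2 satisfies (3) through $J=\{2\}$. ∎
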